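\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Yd}{\mathcal{Y}^{\mu}_{\rm det}}
\newcommand{\Ym}{\mathcal{Y}^{\mu}_{\rm mar}}
\newcommand{\Ye}{\mathcal{Y}^{\mu}_{\rm end}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A sharp covariance bound for Wasserstein set-valued BSDEs with Gaussian marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Goreac, Li and Zhang introduced a linear mean-field backward SDE whose terminal datum is a normal law. They found its backward reachable laws in dimension one, for a deterministic integrand $Z$. We study how far this result extends in their setting of constant coefficients, scalar noise and a rich initial $\sigma$-field. We first settle the case of deterministic $Z$ in every dimension. Our main result concerns random $Z$: the covariance of every solution with Gaussian marginals obeys a linear differential inequality with one real parameter, and every positive definite path obeying it is the covariance of such a solution. This gives the sharp exponential rate at which a normal law can be contracted through normal laws. For a non-degenerate terminal law, random integrands with Gaussian marginals leave the reachable set unchanged if and only if the coefficient of $Z$ in the drift is a multiple of the identity. If only the initial and terminal laws are required to be normal, the set is unchanged if and only if, in addition, that coefficient or the mean-field coefficient vanishes.

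\medskip
\textbf{Keywords}. Mean-field BSDEs, controllability in law, Gaussian marginals, covariance steering, matrix inequalities.

\section{Introduction}

Let $W$ be a scalar Brownian motion on a complete probability space $(\Omega,\F,\mathbb{P})$, and let $\F_0$ be an atomless $\sigma$-field independent of $W$. Given $T>0$ and a normal law $\mu$ on $\R^d$, we study the backward stochastic differential equation (BSDE, for short)
\begin{equation}\label{BSDE}
\left\{\begin{aligned}
&dY(t)=\big(A_1Y(t)+A_2\E[Y(t)]+GZ(t)\big)dt+Z(t)dW(t),\quad t\in[0,T],\\
&\mathbb{P}_{Y(T)}=\mu,
\end{aligned}\right.
\end{equation}
where $A_1,A_2,G\in\R^{d\times d}$. Goreac, Li and Zhang \cite[Section 5.4]{GLZ} obtained this equation, with $G=BD^*(DD^*)^{-1}$, from their notion of exact terminal controllability to normal laws. Since only the law of $Y(T)$ is prescribed, there are many solutions. The object of interest is the set of normal laws that $Y(0)$ can have.

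This set is computed in \cite[Theorem 5.3]{GLZ} under two restrictions: $d=1$, and $Z$ is deterministic. The multi-dimensional case is left open there. In \cite[Remark 5.2]{GLZ} the authors also propose, without analysing it, a wider notion of solution in which $Z$ is random and each $Y(t)$ has a normal law. We address the following questions.
\begin{enumerate}
\item[\textbf{Q1.}] What is the backward reachable set in dimension $d$ when $Z$ is deterministic?
\item[\textbf{Q2.}] When $Z$ is random and the marginals stay Gaussian, how fast can the covariance decrease?
\item[\textbf{Q3.}] For which coefficients does the answer to \textbf{Q1} remain valid for random $Z$?
\end{enumerate}

\subsection{State of the art}

The use of BSDEs in exact controllability goes back to Peng \cite{Peng}. Mean-field systems were treated by Goreac \cite{Goreac} and Yu \cite{YuZ}. Recently, Sun, Yuan and Zuo \cite{SYZ} gave Hautus criteria for backward-structured mean-field equations, and L\"u and Wang \cite{LW} gave a Kalman-type classification for linear stochastic systems. In these works the target is a random variable.

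For scalar BSDEs with a prescribed terminal law, finding the smallest deterministic initial value is the cost-efficiency problem of Dybvig \cite{Dybvig}. Xu, Xu and Zhou \cite{XXZ} developed it into the $g$-expectation of distributions. We use this point of view at the end of Section \ref{SecQ3}. It does not address non-trivial initial laws.

Steering between normal laws under additive noise was studied by Chen, Georgiou and Pavon \cite{CGP}. With multiplicative noise, Liu and Tsiotras \cite{LT} and Balci and Bakolas \cite{BB} steer the first two moments and do not require the terminal law to be normal. For \eqref{BSDE} this requirement changes the answer; see Remark \ref{RemMoments}. Non-Gaussian martingales with Gaussian marginals were constructed by Hamza and Klebaner \cite{HK} and Albin \cite{Albin}. The freedom to rotate a standard Gaussian vector without changing its law is classical, and Bartosh and Naesseth \cite{BN} use it to parametrize dynamics with given Gaussian marginals. In \eqref{BSDE}, however, the same process $Z$ determines both the drift and the noise. To our knowledge, the constraint that this places on Gaussian marginals has not been determined.

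\subsection{Structure of the paper and main contributions}

Section \ref{SecPre} defines three classes of solutions. Section \ref{SecQ1} answers \textbf{Q1} by an explicit formula (Theorem \ref{ThDet}).

Section \ref{SecQ2} contains the main result, Theorem \ref{ThMain}. The covariance $\Sigma(t)$ of a solution with Gaussian marginals satisfies, for a.e.\ $t$,
\begin{equation}\label{star}
\Sigma'(t)\succeq A_1\Sigma(t)+\Sigma(t)A_1^*-(G-\lambda I)\Sigma(t)(G-\lambda I)^*\quad\text{for all }\lambda\in\R .
\end{equation}
Conversely, every absolutely continuous positive definite path satisfying \eqref{star} is such a covariance. The bound comes from Gaussian moments of high order, and the converse from a random rotation in $\R^{2d}$. Theorem \ref{ThTime} deduces the sharp contraction rate. For instance, when $A_1=0$, every centred non-degenerate normal law can be steered to every other one in some finite time if and only if $G$ has no real eigenvalue.

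Section \ref{SecQ3} answers \textbf{Q3} for non-degenerate $\mu$ (Theorem \ref{ThRigid}). In particular, \cite[Theorem 5.3]{GLZ} remains true for all solutions with Gaussian marginals, whereas its multi-dimensional version fails for them unless $G$ is a multiple of the identity.

\section{Preliminaries}\label{SecPre}

We write $\mathbb{F}^W=\{\F^W_t\}$ for the augmented filtration of $W$, and $\mathbb{F}=\{\F_t\}$ with $\F_t=\F_0\vee\F^W_t$. Transposition is denoted by $^*$, and $|\cdot|$ is the Euclidean or Frobenius norm. For symmetric matrices, $S\succeq S'$ means that $S-S'$ is positive semidefinite, and $S\succ0$ that $S$ is positive definite. Normal laws $\Nor(y,S)$ may be degenerate unless stated otherwise.

A \emph{solution} is a pair $(Y,Z)$ of $\R^d$-valued, $\mathbb{F}$-progressively measurable processes satisfying the first line of \eqref{BSDE}, with $Y$ continuous and
$$\E\Big[\sup_{t\le T}|Y(t)|^2+\int_0^T|Z(t)|^2dt\Big]<\infty .$$
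By It\^o's formula, $m(t):=\E[Y(t)]$ and $\Sigma(t):=Cov(Y(t))$ are absolutely continuous.

\begin{definition}
A solution is said to be

1) \emph{\textbf{of deterministic type}} if $Z$ is deterministic and $Y(0)$ has a normal law;

2) \emph{\textbf{marginally Gaussian}} if $Y(t)$ has a normal law for every $t\in[0,T]$;

3) \emph{\textbf{endpoint Gaussian}} if $Y(0)$ and $Y(T)$ have normal laws.

\noindent For $\mu=\Nor(m_\mu,\Sigma_\mu)$, we denote by $\Yd$, $\Ym$ and $\Ye$ the sets of laws of $Y(0)$ over the solutions in the respective class with $\mathbb{P}_{Y(T)}=\mu$.
\end{definition}

The first class is that of \cite[Definition 5.1]{GLZ}, and the second is the one proposed in \cite[Remark 5.2]{GLZ}. Joint Gaussianity is not required in 2) or 3). Solutions on $[s,T]$ are covered by shifting time, with $\F_s$ in the role of $\F_0$.

Throughout the paper we use the notation
$$\bar m:=e^{-T(A_1+A_2)}m_\mu,\qquad \bar\Sigma:=e^{-TA_1}\Sigma_\mu e^{-TA_1^*},\qquad H(t):=e^{-t(A_1+A_2)}Ge^{tA_1}.$$
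For a solution with terminal law $\mu$, put $\zeta(t):=e^{-tA_1}\E[Z(t)]$. Taking expectations in \eqref{BSDE} gives
\begin{equation}\label{mean}
m(0)=\bar m-\int_0^TH(t)\zeta(t)dt.
\end{equation}
If $Z$ is deterministic, then
\begin{equation}\label{detY}
Y(t)-m(t)=e^{tA_1}\Big(Y(0)-m(0)+\int_0^t\zeta\,dW\Big),\qquad \Sigma(0)=\bar\Sigma-\int_0^T\zeta\zeta^*dt.
\end{equation}
Since $Y(0)$ is independent of $W$, it follows that $\Yd\subset\Ym\subset\Ye$.

\section{\textbf{Q1.} Deterministic integrands in every dimension}\label{SecQ1}

We first show that the covariance identity in \eqref{detY} can be relaxed to an inequality.

\begin{lemma}\label{LemRelax}
A law $\Nor(y,S)$ belongs to $\Yd$ if and only if there is $\zeta\in\mathbb{L}^2([0,T];\R^d)$ such that
$$\int_0^T\zeta\zeta^*dt\preceq\bar\Sigma-S,\qquad \int_0^TH\zeta\,dt=\bar m-y.$$
\end{lemma}

\begin{proof}
Necessity follows from \eqref{mean} and \eqref{detY}. Conversely, let $R:=\bar\Sigma-S-\int_0^T\zeta\zeta^*dt$. Choose $e=(e_1,\dots,e_d)^*$ whose components are orthonormal in $\mathbb{L}^2([0,T];\R)$ and orthogonal to all entries of $H$ and $\zeta$. Then $\tilde\zeta:=\zeta+R^{1/2}e$ satisfies both relations with equality. Solve the equation forward with $Z(t)=e^{tA_1}\tilde\zeta(t)$ and an $\F_0$-measurable $Y(0)$ of law $\Nor(y,S)$. The law of $Y(T)$ is normal, with mean $m_\mu$ and covariance $\Sigma_\mu$.
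\end{proof}

\begin{theorem}\label{ThDet}
For $p\in\R^d$, let $V(p):=\int_0^TH(t)^*pp^*H(t)dt$. A law $\Nor(y,S)$ belongs to $\Yd$ if and only if $Q:=\bar\Sigma-S\succeq0$ and
\begin{equation}\label{fid}
p^*(\bar m-y)\le\tr\Big[\big(Q^{1/2}V(p)Q^{1/2}\big)^{1/2}\Big]\quad\text{for all }p\in\R^d.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{LemRelax}, $Q\succeq0$ is necessary, so we assume it. The set $\mathcal{Z}$ of all $\zeta$ with $\int_0^T\zeta\zeta^*dt\preceq Q$ is convex, closed and bounded in $\mathbb{L}^2$. Hence $\{\int_0^TH\zeta\,dt:\zeta\in\mathcal{Z}\}$ is convex and compact. It suffices to show that its support function is the right-hand side of \eqref{fid}.

Elements of $\mathcal{Z}$ take values in the range of $Q$. They are therefore exactly the functions $Q^{1/2}w$ with $\int_0^Tww^*dt\preceq I$. Put $k(t):=Q^{1/2}H(t)^*p$, and let $(v_i)$ be an orthonormal eigenbasis of $\int_0^Tkk^*dt=Q^{1/2}V(p)Q^{1/2}$, with eigenvalues $\alpha_i$. By the Cauchy--Schwarz inequality,
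$$p^*\int_0^THQ^{1/2}w\,dt=\sum_i\int_0^T(v_i^*k)(v_i^*w)dt\le\sum_i\sqrt{\alpha_i}.$$
Equality holds for $w=\sum_{\alpha_i>0}\alpha_i^{-1/2}(v_i^*k)v_i$, and for this choice $\int_0^Tww^*dt$ is an orthogonal projection.
\end{proof}

\begin{remark}
For $d=1$, $A_2=a_2$ and $G=b$, condition \eqref{fid} reads
$$|y-\bar m|^2\le b^2Q\int_0^Te^{-2a_2t}dt,$$
which is \cite[Theorem 5.3]{GLZ}. The trace in \eqref{fid} is the classical maximal correlation between vectors with given second moments; see Olkin and Pukelsheim \cite{OP}.
\end{remark}

\section{\textbf{Q2.} The sharp lower bound on the covariance}\label{SecQ2}

For $\lambda\in\R$, define a linear operator on symmetric matrices by
$$\Lop_\lambda(S):=(G-\lambda I)S(G-\lambda I)^*-A_1S-SA_1^*.$$
We call a path $\Sigma(\cdot)$ of positive semidefinite matrices \emph{admissible} if it is absolutely continuous and satisfies \eqref{star}, that is, for a.e.\ $t$,
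$$\Sigma'(t)+\Lop_\lambda(\Sigma(t))\succeq0\quad\text{for all }\lambda\in\R.$$
The admissible paths form a convex cone.

\begin{theorem}\label{ThMain}
1) Let $(Y,Z)$ be a solution and let $0\le s<t\le T$. If $Y(s)$ and $Y(t)$ have normal laws, then
\begin{equation}\label{twotime}
\Sigma(s)\preceq e^{(t-s)\Lop_\lambda}\big(\Sigma(t)\big)\quad\text{for all }\lambda\in\R.
\end{equation}
In particular, the covariance of a marginally Gaussian solution is admissible.

2) Let $\Sigma(\cdot)$ be admissible, with $\Sigma(t)\succ0$ for all $t\in[0,T]$, and let $m$ solve $m'=(A_1+A_2)m$. Then there is a solution such that $\mathbb{P}_{Y(t)}=\Nor(m(t),\Sigma(t))$ for all $t\in[0,T]$.
\end{theorem}

\subsection{Why does Gaussianity limit the contraction?}

\begin{proof}[Proof of Theorem \ref{ThMain}, assertion 1)]
Let $\Lambda$ solve the matrix equation
$$d\Lambda(r)=-\Lambda(r)A_1dr-\Lambda(r)GdW(r),\quad r\in[s,t],\qquad\Lambda(s)=I.$$
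It is independent of $\F_s$, and $\sup_r|\Lambda(r)|$ has moments of all orders. It\^o's formula gives
$$d(\Lambda Y)=\Lambda A_2m\,dr+\Lambda(Z-GY)dW,$$
and the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality. Thus
\begin{equation}\label{rep}
Y(s)=\E[\Lambda(t)Y(t)\mid\F_s]-\int_s^t\E[\Lambda(r)]A_2m(r)dr.
\end{equation}

\emph{Step 1: high moments.} Write $Y(t)=m(t)+\Sigma(t)^{1/2}\eta$, where $\eta$ is a standard Gaussian vector in the range of $\Sigma(t)$. Fix $p\in\R^d$ and put $R:=|\Sigma(t)^{1/2}\Lambda(t)^*p|$. By \eqref{rep}, there is a constant $c$ such that, for all $q\ge2$ and $q'=q/(q-1)$,
$$|p^*(Y(s)-m(s))|\le c+\E\big[R|\eta|\mid\F_s\big]\le c+\|R\|_{\mathbb{L}^{q'}}\,\E\big[|\eta|^q\mid\F_s\big]^{1/q}.$$
Here we used the conditional H\"older inequality and the independence of $R$ and $\F_s$. Let $g_k(q)$ be the $\mathbb{L}^q$-norm of the length of a standard Gaussian vector in $\R^k$. Since $Y(s)$ is normal, taking $\mathbb{L}^q$-norms yields
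$$\sqrt{p^*\Sigma(s)p}\;g_1(q)\le c+\|R\|_{\mathbb{L}^{q'}}\,g_d(q).$$
By Stirling's formula, $g_k(q)\sim\sqrt{q/e}$ as $q\to\infty$, for each fixed $k\ge1$. We divide by $g_1(q)$ and let $q\to\infty$ to obtain
\begin{equation}\label{L1}
\sqrt{p^*\Sigma(s)p}\le\E[R].
\end{equation}

\emph{Step 2: the parameter $\lambda$.} Let $M(r):=\exp\big(-\lambda(W(r)-W(s))-\frac12\lambda^2(r-s)\big)$, so that $dM^{-1}=M^{-1}(\lambda dW+\lambda^2dr)$. For symmetric $S$, put
$$\Psi_r(S):=\E\big[M(r)^{-1}\Lambda(r)S\Lambda(r)^*\big].$$
By It\^o's formula,
$$\frac{d}{dr}\Psi_r(S)=\Psi_r\big(-A_1S-SA_1^*+GSG^*-\lambda GS-\lambda SG^*+\lambda^2S\big)=\Psi_r(\Lop_\lambda(S)).$$
Hence $\Psi_t=e^{(t-s)\Lop_\lambda}$. As $\E[M(t)]=1$, the Cauchy--Schwarz inequality gives
$$\E[R]^2\le\E\big[R^2M(t)^{-1}\big]=p^*\Psi_t(\Sigma(t))p.$$
Together with \eqref{L1}, this proves \eqref{twotime}.

For a marginally Gaussian solution, let $t>0$ be a point of differentiability of $\Sigma$. Expanding \eqref{twotime} to first order as $s\uparrow t$ gives $-\Sigma'(t)\preceq\Lop_\lambda(\Sigma(t))$ for all $\lambda$.
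\end{proof}

\begin{remark}\label{RemMoments}
The bound cannot be derived from the equation for second moments alone. Take $d=1$, $A_1=A_2=0$ and $G=b\ne0$. Choosing $\lambda=b$ in \eqref{twotime} shows that the variance cannot decrease between two times at which the law is normal. Yet the feedback $Z=-bY$, started from $\Nor(0,1)$, gives the variance $e^{-b^2t}$. Its marginals at positive times are not normal.
\end{remark}

\subsection{Attaining the bound}

The following example shows the mechanism.

\begin{example}
Let $d=2$, $A_1=A_2=0$ and $G=\theta J$, where $\theta\neq0$ and $J$ is the rotation by $\pi/2$. For an $\F_0$-measurable standard Gaussian vector $\eta$, set
$$Y(t):=e^{-\theta^2t/2}e^{\theta W(t)J}\eta,\qquad Z(t):=\theta JY(t).$$
Then $dY=-\theta^2Ydt+ZdW=GZdt+ZdW$. The rotation is independent of $\eta$, so $Y(t)$ has law $\Nor(0,e^{-\theta^2t}I)$. Equality holds in \eqref{star} at $\lambda=0$. With deterministic $Z$, the covariance could not decrease at all.
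\end{example}

In general, the generator of the rotation is provided by the next lemma. It is a real form of the factorization of nonnegative matrix polynomials; see Gohberg, Lancaster and Rodman \cite{GLR}. We include a direct proof. Its last step adapts the decomposition used by S.~Yu \cite{YuS} for the quantum Fisher information.

\begin{lemma}\label{LemAlg}
Let $F,S\in\R^{d\times d}$, with $S$ symmetric, and suppose that
\begin{equation}\label{pencil}
S+(F-\lambda I)(F-\lambda I)^*\succeq0\quad\text{for all }\lambda\in\R.
\end{equation}
Then there is a real skew-symmetric matrix $K$ such that
$$S\succeq\Phi(K):=FK+K^*F^*+KK^*.$$
\end{lemma}

\begin{proof}
For skew-symmetric $K$, put $X:=F-K$. Then $\Phi(K)=XX^*-FF^*$ and $X+X^*=F+F^*$. Hence
\begin{equation}\label{ident}
S+(F-\lambda I)(F-\lambda I)^*=S-\Phi(K)+(X-\lambda I)(X-\lambda I)^*.
\end{equation}
Consider the set $\mathcal{C}:=\{\Phi(K)+R:K^*=-K,\ R\succeq0\}$. It is convex, because $K\mapsto p^*\Phi(K)p$ is convex for each $p$. It is closed, because a bound on
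$$\tr(\Phi(K)+R)=|F-K|^2-|F|^2+\tr R$$
bounds both $K$ and $R$.

Suppose that $S\notin\mathcal{C}$. Then there is a symmetric $P$ with $\tr(PS)<\inf_{C\in\mathcal{C}}\tr(PC)$, and necessarily $P\succeq0$. The trace is bounded below on $\mathcal{C}$, so the strict inequality persists for $P+\varepsilon I$ with small $\varepsilon>0$. We may thus assume that $P\succ0$.

Choose a skew-symmetric $K$ minimizing $\tr(PXX^*)$. The first-order condition says that $PX$ is symmetric. Consequently $P^{-1/2}X^*P^{1/2}$ is symmetric. Let $(e_k)$ be an orthonormal eigenbasis of this matrix, with real eigenvalues $\lambda_k$, and put $p_k:=P^{1/2}e_k$. Then
$$X^*p_k=\lambda_kp_k,\qquad \sum_kp_kp_k^*=P.$$
Testing \eqref{ident} on $p_k$ with $\lambda=\lambda_k$, and using \eqref{pencil}, we get $p_k^*(S-\Phi(K))p_k\ge0$. Summation over $k$ gives $\tr(PS)\ge\tr(P\Phi(K))$, a contradiction.
\end{proof}

The remainder $S-\Phi(K)$ may have any rank, although the noise is scalar. We realize it by coupling $Y$ to $d$ auxiliary Gaussian coordinates.

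\begin{proof}[Proof of Theorem \ref{ThMain}, assertion 2)]
The path $L(t):=\Sigma(t)^{1/2}$ is absolutely continuous and has a bounded inverse. Put
$$F:=L^{-1}GL,\qquad S:=L^{-1}(\Sigma'-A_1\Sigma-\Sigma A_1^*)L^{-1}.$$
Then $F$ is bounded, $S$ is integrable, and admissibility says that \eqref{pencil} holds for a.e.\ $t$.

The pairs $(F,S)$ satisfying \eqref{pencil} form a closed set. On it, the matrices $K$ allowed by Lemma \ref{LemAlg} define a multifunction with closed graph and non-empty compact values. The Kuratowski--Ryll-Nardzewski theorem therefore gives a measurable skew-symmetric $K(t)$ with $S\succeq\Phi(K)$ a.e. Let $N:=(S-\Phi(K))^{1/2}$. Since
$$|N|^2+|F-K|^2=\tr S+|F|^2,$$
both $K$ and $N$ are square integrable on $[0,T]$. Define
$$\Theta_1:=L^{-1}(A_1L-L')+FK+\tfrac12(KK^*+N^2),\qquad\Theta_2:=FN-\tfrac12KN.$$
From $\Sigma'=L'L+LL'$ we obtain $\Theta_1+\Theta_1^*=-S+\Phi(K)+N^2=0$. Hence the $2d\times2d$ matrices
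$$\mathbf{K}:=\begin{pmatrix}K&N\\-N&0\end{pmatrix},\qquad\Theta:=\begin{pmatrix}\Theta_1&\Theta_2\\-\Theta_2^*&0\end{pmatrix}$$
are skew-symmetric. They are deterministic, $\mathbf{K}$ is square integrable and $\Theta$ is integrable. So the linear equation
$$dO=\big(\Theta+\tfrac12\mathbf{K}^2\big)O\,dt+\mathbf{K}O\,dW,\qquad O(0)=I_{2d},$$
has a unique continuous $\mathbb{F}^W$-adapted solution. This solution takes values in the orthogonal group, because
$$d(O^*O)=O^*\big(\Theta+\Theta^*+\mathbf{K}^2+\mathbf{K}^*\mathbf{K}\big)O\,dt+O^*(\mathbf{K}+\mathbf{K}^*)O\,dW=0.$$

Let $\eta$ be an $\F_0$-measurable standard Gaussian vector in $\R^{2d}$, and set $U(t):=O(t)\eta$. As $O$ is independent of $\eta$, each $U(t)$ is a standard Gaussian vector. Moreover, $|U(t)|=|\eta|$. Split $U$ into two blocks $U_1,U_2\in\R^d$. The first block row of $\mathbf{K}^2$ is $(-KK^*-N^2,\ KN)$, so
$$dU_1=\big(L^{-1}(A_1L-L')U_1+F(KU_1+NU_2)\big)dt+(KU_1+NU_2)dW.$$
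We now put
$$Y:=m+LU_1,\qquad Z:=L(KU_1+NU_2).$$
These processes have the required integrability, and $Y(t)$ has law $\Nor(m(t),\Sigma(t))$. Since $LF=GL$,
$$d(LU_1)=(A_1LU_1+GZ)dt+ZdW.$$
Adding the equation for $m$ shows that $(Y,Z)$ is a solution.
\end{proof}

\begin{corollary}\label{Cor}
Let $\Sigma_\mu\succ0$, and let $\mathcal{C}^\mu$ be the convex set of initial values of admissible paths with $\Sigma(T)=\Sigma_\mu$. The covariance of every law in $\Ym$ lies in $\mathcal{C}^\mu$. Conversely, $\mathcal{C}^\mu$ has non-empty interior in the space of symmetric matrices, and $\Nor(\bar m,S)\in\Ym$ for every interior point $S$.
\end{corollary}

\begin{proof}
The first claim is assertion 1) of Theorem \ref{ThMain}. With Theorem \ref{ThDet}, it shows that $\mathcal{C}^\mu$ contains every $S$ with $0\preceq S\preceq\bar\Sigma$, so the interior is non-empty. An interior point can be written as $(1-\varepsilon)\tilde\Sigma(0)+\varepsilon\bar\Sigma$, where $0<\varepsilon<1$ and $\tilde\Sigma$ is admissible with $\tilde\Sigma(T)=\Sigma_\mu$. Apply assertion 2) to the positive definite admissible path $(1-\varepsilon)\tilde\Sigma(t)+\varepsilon e^{tA_1}\bar\Sigma e^{tA_1^*}$.
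\end{proof}

\subsection{How long does it take to contract a normal law?}

For $S_0,S_1\succ0$, let $T_{\rm mar}(S_0,S_1)\in[0,\infty]$ be the infimum of the horizons $T$ for which a marginally Gaussian solution leads from $\Nor(0,S_0)$ to $\Nor(0,S_1)$. Define $T_{\rm end}(S_0,S_1)\le T_{\rm mar}(S_0,S_1)$ in the same way, with no condition on the intermediate laws. Put
$$\kappa_0:=\sup\big\{\kappa\in\R:\ \text{there is }P\succ0\text{ with }\Lop_\lambda(P)\succeq\kappa P\text{ for all }\lambda\in\R\big\}.$$
The choice $P=I$ shows that $\kappa_0>-\infty$, and taking traces at $\lambda=0$ shows that $\kappa_0<\infty$.

\begin{theorem}\label{ThTime}
1) The time $T_{\rm mar}(S_0,S_1)$ is finite for all $S_0,S_1\succ0$ if and only if $\kappa_0>0$. In that case,
$$\lim_{\rho\to\infty}\frac{T_{\rm mar}(\rho S_0,S_1)}{\log\rho}=\frac1{\kappa_0}.$$

2) Let $A_1=0$. Then $\kappa_0=\min\{(\operatorname{Im}z)^2:z\text{ is an eigenvalue of }G\}$, and assertion 1) also holds for $T_{\rm end}$.

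3) Let $A_1=0$. If $T_{\rm end}(S_0,S_1)<\infty$, then $p^*S_0p\le p^*S_1p$ for every real eigenvector $p$ of $G^*$. If this inequality is strict for all such $p$, then $T_{\rm mar}(S_0,S_1)<\infty$.
\end{theorem}

\begin{proof}
1) Fix $c>0$ with $S_0\succeq cS_1$. Let $\Sigma$ be an admissible path from $\rho S_0$ to $S_1$ on $[0,T]$. Put $\kappa:=T^{-1}\log(\rho c)$ and $P:=\int_0^Te^{\kappa t}\Sigma(t)dt\succ0$. For all $\lambda$,
$$\Lop_\lambda(P)\succeq-\int_0^Te^{\kappa t}\Sigma'(t)dt=\rho S_0-e^{\kappa T}S_1+\kappa P\succeq\kappa P.$$
Hence $\kappa_0T\ge\log(\rho c)$. By Theorem \ref{ThMain}, this proves the necessity of $\kappa_0>0$ and the lower bound on the time.

Now let $0<\kappa<\kappa_0$, and take $P\succ0$ with $\Lop_\lambda(P)\succeq\kappa P$ for all $\lambda$. Then $t\mapsto e^{-\kappa t}P$ is admissible. Also, if $S\succ0$ and $e^{A_1}Se^{A_1^*}\preceq\tilde S$, then
$$t\mapsto e^{tA_1}\big((1-t)S+te^{-A_1}\tilde Se^{-A_1^*}\big)e^{tA_1^*},\quad t\in[0,1],$$
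is a positive definite admissible path from $S$ to $\tilde S$. Choose $c_0\ge c_1>0$ with
$$e^{A_1}S_0e^{A_1^*}\preceq c_0P,\qquad c_1e^{A_1}Pe^{A_1^*}\preceq S_1.$$
For $\rho\ge1$, we go from $\rho S_0$ to $\rho c_0P$ in unit time, then to $c_1P$ at the exponential rate $\kappa$, and then to $S_1$ in unit time. Theorem \ref{ThMain}, applied to the concatenated path, gives
$$T_{\rm mar}(\rho S_0,S_1)\le2+\kappa^{-1}\log(\rho c_0/c_1).$$
As $\kappa$ can be taken arbitrarily close to $\kappa_0$, assertion 1) follows.

2) Let $v\in\mathbb{C}^d\setminus\{0\}$ satisfy $G^*v=(\beta+i\theta)v$. Put $\ell(S):=\bar v^*Sv$, where the bar denotes complex conjugation. Then $\ell(\Lop_\beta(S))=\theta^2\ell(S)$. This implies $\kappa_0\le\theta^2$. By \eqref{twotime}, it also implies that every endpoint Gaussian solution satisfies
\begin{equation}\label{eig}
\ell(\Sigma(0))\le e^{\theta^2T}\ell(\Sigma(T)).
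\end{equation}
Choose the eigenvalue so that $\theta\ge0$ is minimal. If $\theta=0$, then $\kappa_0=0$, since $\Lop_\lambda(I)\succeq0$. In this case \eqref{eig} gives $T_{\rm end}(\rho S_0,S_1)=\infty$ for large $\rho$.

If $\theta>0$, fix $\varepsilon\in(0,\theta)$. By rescaling the real Jordan form, we find a real invertible $C$ such that $C^{-1}GC$ is within $\varepsilon$, in operator norm, of a normal matrix with the same eigenvalues as $G$. For real $\lambda$, all singular values of $C^{-1}GC-\lambda I$ are then at least $\theta-\varepsilon$. This means that
$$\Lop_\lambda(CC^*)\succeq(\theta-\varepsilon)^2CC^*.$$
Therefore $\kappa_0=\theta^2$. The claims for $T_{\rm end}$ follow from \eqref{eig} and $T_{\rm end}\le T_{\rm mar}$.

3) The first claim is \eqref{eig} for a real eigenvector. For the second, put $\Delta:=S_1-S_0$ and $\Sigma(t):=S_0+\frac tT\Delta$. We have $\Sigma(t)\succeq cI$ for some $c>0$ independent of $T$. For a unit vector $p$, let
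$$\delta(p):=\min_{\lambda\in\R}|(G^*-\lambda I)p|^2=|G^*p|^2-(p^*Gp)^2.$$
The path is admissible provided that $T^{-1}p^*\Delta p+c\,\delta(p)\ge0$ for all unit $p$. The compact set $\{|p|=1,\ p^*\Delta p\le0\}$ contains no eigenvector of $G^*$, so $\delta$ is bounded away from zero on it. The condition thus holds for large $T$, and Theorem \ref{ThMain} applies.
\end{proof}

\section{\textbf{Q3.} When do deterministic integrands suffice?}\label{SecQ3}

When $G$ is a multiple of the identity, we can also bound the mean. The tool is the entropy inequality familiar from exponential utility maximization. Recall that $\zeta(t)=e^{-tA_1}\E[Z(t)]$, and put $\hat\Sigma(t):=e^{-tA_1}\Sigma(t)e^{-tA_1^*}$.

\begin{lemma}\label{LemExp}
Let $G=bI$ with $b\in\R$. Let $(Y,Z)$ be a solution such that $Y(s)$ and $Y(t)$ have normal laws, where $s<t$. Then
$$\hat\Sigma(t)-\hat\Sigma(s)\succeq\frac{ww^*}{t-s},\qquad\text{where }w:=\int_s^t\zeta(r)dr.$$
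\end{lemma}

\begin{proof}
The process
$$\hat Y(r):=e^{-rA_1}Y(r)-\int_0^re^{-uA_1}A_2m(u)du$$
has covariance $\hat\Sigma(r)$ and satisfies $d\hat Y=e^{-rA_1}Z\,(b\,dr+dW)$. If $b=0$, the claim follows from It\^o's isometry and Jensen's inequality.

Let $b\neq0$, $h:=t-s$ and $M:=\exp\big(-b(W(t)-W(s))-\frac12b^2h\big)$. As in \eqref{rep}, we have $\hat Y(s)=\E[M\hat Y(t)\mid\F_s]$. Also $\E[M\mid\F_s]=1$ and $\E[M\log M\mid\F_s]=\frac12b^2h$. Jensen's inequality with the weight $M$ gives, for $p\in\R^d$ and $\tau\in\R$,
$$\E\big[e^{\tau p^*\hat Y(t)}\mid\F_s\big]=\E\big[Me^{\tau p^*\hat Y(t)-\log M}\mid\F_s\big]\ge e^{\tau p^*\hat Y(s)-b^2h/2}.$$
We take expectations. Both laws are normal and $\E[\hat Y(t)-\hat Y(s)]=bw$, so
$$\tau^2\,p^*\big(\hat\Sigma(t)-\hat\Sigma(s)\big)p+2\tau b\,p^*w+b^2h\ge0\quad\text{for all }\tau\in\R.$$
The discriminant is therefore non-positive, which is the claim.
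\end{proof}

\begin{theorem}\label{ThRigid}
Let $T>0$ and $\mu=\Nor(m_\mu,\Sigma_\mu)$ with $\Sigma_\mu\succ0$.

1) $\Ym=\Yd$ if and only if $G=bI$ for some $b\in\R$.

2) $\Ye=\Yd$ if and only if $G=bI$ for some $b\in\R$ and $bA_2=0$.

\noindent In both assertions, the condition remains sufficient when $\Sigma_\mu$ is singular.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $G=bI$. For a marginally Gaussian solution, Lemma \ref{LemExp} and Lebesgue's differentiation theorem give $\hat\Sigma'\succeq\zeta\zeta^*$ a.e. Hence $\bar\Sigma-\Sigma(0)\succeq\int_0^T\zeta\zeta^*dt$. By \eqref{mean} and Lemma \ref{LemRelax}, the law of $Y(0)$ belongs to $\Yd$.

If moreover $bA_2=0$, then $H\equiv bI$. For an endpoint Gaussian solution, apply Lemma \ref{LemExp} on $[0,T]$. The constant function $w/T$ then satisfies both conditions of Lemma \ref{LemRelax}.

\medskip
\emph{Necessity in 1).} If $G$ is not a multiple of the identity, some $p\neq0$ is not an eigenvector of $G^*$. Let $p_t:=e^{-tA_1^*}p$, and let $q_t$ be the orthogonal projection of $G^*p_t$ onto $p_t^\perp$. Then $q_t$ is continuous and $q_0\ne0$. The matrix $K_t:=p_tq_t^*-q_tp_t^*$ is skew-symmetric, and
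$$p_t^*GK_tp_t=-|p_t|^2|q_t|^2.$$
Consider the backward equation
$$\Sigma_\varepsilon'=A_1\Sigma_\varepsilon+\Sigma_\varepsilon A_1^*+\varepsilon(GK_t+K_t^*G^*)+\varepsilon^2K_t^*\Sigma_\varepsilon^{-1}K_t,\qquad\Sigma_\varepsilon(T)=\Sigma_\mu.$$
For $\varepsilon=0$, its solution is $e^{tA_1}\bar\Sigma e^{tA_1^*}\succ0$. By continuous dependence, for small $\varepsilon$ the solution exists on $[0,T]$ and is positive definite, uniformly in $t$ and $\varepsilon$. It is admissible, because
$$\Sigma_\varepsilon'+\Lop_\lambda(\Sigma_\varepsilon)=X\Sigma_\varepsilon^{-1}X^*,\qquad X:=(G-\lambda I)\Sigma_\varepsilon+\varepsilon K_t^*.$$
By Theorem \ref{ThMain}, $\Nor(\bar m,\Sigma_\varepsilon(0))\in\Ym$. On the other hand, integrating the derivative of $p_t^*\Sigma_\varepsilon(t)p_t$ gives
$$p^*\Sigma_\varepsilon(0)p=p^*\bar\Sigma p+2\varepsilon\int_0^T|p_t|^2|q_t|^2dt+O(\varepsilon^2).$$
This exceeds $p^*\bar\Sigma p$ for small $\varepsilon>0$. By Theorem \ref{ThDet}, the law does not belong to $\Yd$.

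\medskip
\emph{Necessity in 2).} Assume that $\Ye=\Yd$. By 1), $G=bI$. Suppose, for a contradiction, that $b\ne0$ and $A_2\ne0$, and fix $p$ with $p^*A_2\neq0$. Let $\Pi$ solve
$$d\Pi(t)=-\big(\Pi(t)A_1+e^{-t(A_1+A_2)}A_2\big)dt-b\,\Pi(t)dW(t),\qquad\Pi(0)=I.$$
Then $\E[\Pi(t)]=e^{-t(A_1+A_2)}$, and It\^o's formula shows that $\E[\Pi(t)Y(t)]$ is constant for every solution. With $\gamma:=\Pi(T)^*p$, we obtain
\begin{equation}\label{price}
p^*m(0)=\E[\gamma^*Y(T)].
\end{equation}

By Theorem \ref{ThDet}, the set $\{y:\delta_y\in\Yd\}$ is non-empty and compact. Take a point maximizing $p^*y$ on it, and a corresponding solution of deterministic type. Its terminal value has the form $\xi_0=m_\mu+\int_0^Tg\,dW$, with deterministic $g$.

Mean-field BSDEs with Lipschitz drivers are solvable for all square integrable terminal data \cite{BLP}. So every $\F_T^W$-measurable $\xi$ of law $\mu$ is the terminal value of an $\mathbb{F}^W$-adapted solution. Its initial value is deterministic, so this solution is endpoint Gaussian. Our assumption and \eqref{price} imply that
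\begin{equation}\label{opt}
\E[\gamma^*\xi]\le\E[\gamma^*\xi_0]\quad\text{for all such }\xi.
\end{equation}

We claim that $(\xi_0,\gamma)$ maximizes the expected scalar product among all couplings $(\tilde\xi,\tilde\gamma)$ of $\mu$ and $\mathbb{P}_\gamma$. Indeed, take Borel maps $f_n$ with finite range such that $f_n(\gamma)\to\gamma$ in $\mathbb{L}^2$. Since $\F_T^W$ is atomless, there are $\F^W_T$-measurable $\xi_n$ such that $(\xi_n,f_n(\gamma))$ has the law of $(\tilde\xi,f_n(\tilde\gamma))$. Then $\E[\gamma^*\xi_n]\to\E[\tilde\gamma^*\tilde\xi]$, and \eqref{opt} proves the claim.

Brenier's theorem \cite[Theorem 2.12]{Villani} states that such an optimal coupling is carried by the graph of a map when both marginals have second moments and the first is absolutely continuous. As $\Sigma_\mu\succ0$, it follows that $\gamma$ is a function of $\xi_0$, and so of finitely many Wiener integrals. Expanding in Hermite polynomials of these integrals, we see that the second Wiener chaos kernel of each component of $\gamma$ has finite rank.

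We now compute these kernels. Iterating the identity
$$\Pi(t)=e^{-t(A_1+A_2)}-b\int_0^t\Pi(r)e^{-(t-r)A_1}dW(r)$$
shows that the projection of $\gamma^*$ onto the second chaos is
$$b^2\int_0^T\!\!\int_0^t\phi(r)\,dW(r)\,dW(t),\qquad\phi(r):=p^*e^{-r(A_1+A_2)}e^{-(T-r)A_1}.$$
Since $\phi'(0)=-p^*A_2e^{-TA_1}\ne0$, some component $\phi_j$ has a non-vanishing derivative on an interval $[0,t_0]$ with $0<t_0\le T$. The symmetric kernel of $\gamma_j$ is $\frac12b^2\phi_j(r\wedge t)$. For $f\in\mathbb{L}^2([0,T];\R)$,
$$\frac d{dt}\int_0^T\phi_j(r\wedge t)f(r)dr=\phi_j'(t)\int_t^Tf(r)dr.$$
The integral operator with this kernel is therefore injective on the functions supported in $[0,t_0]$. So it has infinite rank, which is the desired contradiction.
\end{proof}

\begin{remark}
For $d=1$, the set described in \cite[Theorem 5.3]{GLZ} is thus the reachable set of all marginally Gaussian solutions. When $\mu$ has positive variance, it is the reachable set of all endpoint Gaussian solutions exactly when $a_2b=0$. In dimension one, any gain from leaving the Gaussian family at intermediate times is therefore due to the mean-field term.
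\end{remark}

\section{Conclusions}

We have extended the description of the backward reachable laws in \cite{GLZ} to every dimension. For non-degenerate terminal laws, we have found exactly when that description survives the passage to random integrands. For arbitrary coefficients, inequality \eqref{star} is the only constraint on a positive definite, absolutely continuous covariance path of a marginally Gaussian solution.

Two questions are not settled here. The converse in Theorem \ref{ThMain} does not cover paths passing through singular matrices, and Corollary \ref{Cor} accordingly leaves the boundary of $\mathcal{C}^\mu$ undecided. Also, when $G$ is not a multiple of the identity, we do not determine all the means that can accompany a given covariance in $\Ym$.

\end{document}
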